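# Limits of estimating the dimension of a PCA model with quasi-independent variables: a worst-case jump in sample size between coarse and fine approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Principal component analysis; Selection criteria; Quasi-independent variables; Coloured noise; Sample size

## Abstract

This paper studies how many training samples are needed to count the sources of a process that contains quasi-independent variables. The samples are independent and Gaussian, the noise covariance is diagonal and unknown, and the process covariance is a polynomial of bounded degree in a coupling $\varepsilon\to0$. A criterion that does not overestimate the minimal number $q$ of sources can always find one third of them from $\varepsilon^{-O(q)}$ samples. This order of the exponent is optimal.

A finer approximation can be far more expensive. For every $\delta>0$, there are a constant $c>0$ and arbitrarily large processes with $m$ variables, of which at least $cm$ are quasi-independent. The exact covariance matrix shows that each of these variables carries a strong source. Nevertheless, for small enough $\varepsilon$, any criterion needs $\varepsilon^{-2^{m^{1-\delta}}}$ samples to distinguish the process from one that lacks all these sources. For criteria based on the correlation matrix, such as the improved unreconstructed variance, the bound holds even with white noise. An exponent $2^{O(m\log m)}$ always suffices for exact selection.

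## 1. Introduction

Process monitoring by principal component analysis (PCA) starts with the choice of the model dimension. Mnassri, El Adel and Ouladsine [1] identified three obstacles to this choice: the measurement noise, the independent and quasi-independent variables, and the number of training samples. They showed that the variance of reconstruction error (VRE) ignores a source carried by a quasi-independent variable. Their improved unreconstructed variance (IUV), computed from the inverse of the correlation matrix, retained such sources in simulations with few samples, even under coloured noise. This raises the question of how far any criterion can overcome the three obstacles together.

Earlier work falls into three groups. The first proves the consistency of particular criteria under white noise or under conditions on the eigenvalues [2–4]. The second asks when the exact covariance matrix determines the model [5,6]. Farnè [7] recently made this question quantitative through the margin, which is the distance to the models with fewer factors, and derived detection limits in terms of it. The third group concerns complexity. Tunçel, Vavasis and Xu [8] proved that minimising the number of factors is NP-hard, and used Schur complements to encode polynomial systems in related decomposition problems.

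It is classical that repeated squaring gives polynomial systems with extremely small solutions [9, Example 13]. Combined with an encoding of the kind in [8], it can make one source very hard to detect. A criterion that misses one source among many is, however, nearly right. To our knowledge, these works do not say whether accepting a fixed relative error makes the required sample size moderate.

The objective of this paper is to show that the answer depends on the accepted error. A factor of three costs a power of $1/\varepsilon$ that is linear in the dimension. A small fixed relative error can cost a power that is nearly exponential in it. The construction borrows three ideas:

- the encoding of equations by low-degree polynomials, from probabilistically checkable proofs [10] (see [11] for such proofs over the reals);
- the key equation of Welch–Berlekamp decoding, in the matrix form of [12];
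- discrete residues, from rational summation [13].

Everything needed from these three subjects is proved below.

Section 2 defines the model. Section 3 gives the upper bounds, whose main estimates are proved in Appendix A. Section 4 presents the construction and the lower bound. Two examples follow in Section 5, and Section 6 concludes.

## 2. Process modelling and properties

### 2.1. Noisy data and number of sources

The training data are $N$ independent copies of

$$x=Es+e\in\mathbb R^m,\qquad \Sigma=EE^T+D, \tag{1}$$

where $s\sim\mathcal N(0,I)$ and $e\sim\mathcal N(0,D)$ are independent, and $D$ is diagonal and unknown. The noise is white if $D=\sigma^2I$, and coloured otherwise.

Let $\mathcal F_r$ be the set of matrices $S+D$ with $S\succeq0$, $\operatorname{rank}S\le r$ and $D\succeq0$ diagonal. The dimension and the margins of $\Sigma$ are

$$q(\Sigma)=\min\{r:\Sigma\in\mathcal F_r\},\qquad \mu_r=\inf_{\Sigma'\in\mathcal F_r}\|\Sigma-\Sigma'\|, \tag{2}$$

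where $\|\cdot\|$ is the spectral norm.

A source that enters only one variable can be moved into $D$. For instance, the covariance matrix of the first five-source example of [1] lies in $\mathcal F_3$. In Gaussian data, only the couplings of a variable can show that it carries a source.

### 2.2. Quasi-independent variables and sample exponent

A *family of degree $d\ge1$* is a symmetric matrix $\Sigma(\varepsilon)$ whose entries are real polynomials of degree at most $d$, with $\Sigma(0)\succ0$. As in [1, Appendix A], a variable is *quasi-independent* when its correlations with all the others are small, here $O(\varepsilon)$.

The sets $\mathcal F_r$ are semialgebraic, so $q(\Sigma(\varepsilon))$ takes a constant value $q$ for small $\varepsilon>0$. We assume $q\ge1$. In estimates for $\varepsilon\to0$, constants may depend on the family.

A criterion $\hat q$ is any function of the samples, possibly randomised. It is *conservative* if $\hat q\le q(\Sigma)$ with probability at least $3/4$ for every $\Sigma\succ0$. This is a finite-sample form of the absence of overestimation discussed in [1,3].

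For $0<\theta\le1$, let $N_\theta(\varepsilon)$ be the least $N$ for which some conservative criterion gives $\hat q\ge\theta q$ with probability at least $3/4$ on $\Sigma(\varepsilon)$. The *sample exponent* of the family is

$$\kappa_\theta=\limsup_{\varepsilon\to0}\frac{\ln N_\theta(\varepsilon)}{\ln(1/\varepsilon)}. \tag{3}$$

## 3. Analysis of the selection criteria

### 3.1. Limitation common to all criteria

We use the standard two-point argument.

**Lemma 1.** *Let $\Sigma\succeq\sigma^2I$ and $\Sigma'=\Sigma+\Xi$, with $0<\|\Xi\|\le\sigma^2/2$. If an event has probability at least $3/4$ under $\Sigma$ and at most $1/4$ under $\Sigma'$, then $N\ge\sigma^4/\|\Xi\|_F^2$.*

*Proof.* The eigenvalues $\lambda_i$ of $\Sigma^{-1/2}\Xi\Sigma^{-1/2}$ lie in $[-1/2,1/2]$. The Kullback–Leibler divergence for $N$ samples is

$$\frac N2\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le \frac{N\|\Xi\|_F^2}{2\sigma^4}.$$

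The total variation distance is at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$. ∎

### 3.2. Confidence region criterion

#### 3.2.1. Principle

Let $\hat\Sigma$ be the average of $xx^T$ over the samples. Put $\tau=(\sqrt m+3)/\sqrt N$ and $\eta=2\tau+\tau^2$. With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $N\times m$ matrix lie within $\sqrt m+t$ of $\sqrt N$ [14, Theorem II.13]. Hence, with probability greater than $3/4$,

$$(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma. \tag{4}$$

As in [7,15], we select the simplest model compatible with the data:

$$\hat q=\min\big\{r:\ (1-\eta)\Sigma'\preceq\hat\Sigma\preceq(1+\eta)\Sigma'\ \text{ for some }\Sigma'\in\mathcal F_r\big\}. \tag{5}$$

This criterion is conservative by Eq. (4). It is unchanged when the variables are rescaled, so it uses only the sample correlation matrix. We do not claim that it is fast to compute.

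#### 3.2.2. Consistency

**Theorem 1.** *For every family of degree $d$, with $m$ variables and dimension $q$,*

$$\kappa_{1/3}\le4dq,\qquad \kappa_1\le(2dm)^{C_0m},$$

*where $C_0$ is an absolute constant. Criterion (5) achieves both bounds.*

*Proof.* Suppose that Eq. (4) holds and $\eta\le1/2$. Every $\Sigma'$ admitted in Eq. (5) then satisfies $\|\Sigma'-\Sigma\|\le4\eta\|\Sigma\|$. Thus $O(\mu_r^{-2})$ samples ensure $\hat q>r$.

Appendix A.1 shows that $1/\mu_r=O(\varepsilon^{-d(6r+1)})$ whenever $3r<q$. For $r=\lceil q/3\rceil-1$ we have $6r+1<2q$, which gives the first bound. Appendix A.2 bounds $\mu_{q-1}$ from below and gives the second. ∎

## 4. Proposed construction: hidden quasi-independent sources

**Theorem 2.** *For every integer $v\ge1$, there is $c>0$ with the following property. For every large enough $n$, there are integers $m\le n^{v+1}/c$, $q<m$ and $k\ge cm$, and an $m\times q$ mixing matrix $E$ whose entries are integer polynomials of degree at most two in $\varepsilon$. For every $\sigma\in(0,1]$ and all small enough $\varepsilon>0$, the matrix $\Sigma=EE^T+\sigma^2I$ satisfies:*

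1. *$EE^T$ has $q$ eigenvalues of at least $1/3$, and $k$ of the variables are quasi-independent.*
2. *$q(\Sigma)=q$. In every decomposition of $\Sigma$ with $q$ sources, each of these $k$ variables has signal variance at least one.*
3. *There is a process with positive noise variances whose covariance $\Sigma'$ satisfies*
$$q(\Sigma')=q-k,\qquad \|\Sigma'-\Sigma\|^2=\varepsilon^{2^{n^v}}.$$

**Corollary 1.** *For these families, $\kappa_{1-c}\ge2^{n^v}$. Moreover, for small enough $\varepsilon$, a criterion whose error is below $k/2$ with probability at least $3/4$ on both processes needs*

$$N\ge\frac{\sigma^4}{m}\,\varepsilon^{-2^{n^v}}. \tag{6}$$

*For criteria that use only the sample correlation matrix, both processes can be taken to have white noise of variance $\sigma^2$. On that pair, a rule based on the covariance eigenvalues is exact, with probability at least $3/4$, from $O(m)$ samples uniformly in small $\varepsilon$.*

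Since $n^v\ge(cm)^{v/(v+1)}$, choosing $1/(v+1)<\delta$ gives the bound stated in the abstract. The corollary is proved in Section 4.5.

### 4.1. Motivations and theory

The equations $a_0=\varepsilon$, $a_{j+1}=a_j^2$, $a_{\rm last}=0$ have no solution, but they can be satisfied up to a tiny error. They also become solvable when a single equation is dropped, so they can hide only one source. We need a system that stays unsolvable when a fixed fraction of it is dropped.

#### 4.1.1. A system of functional equations

Let $z=(z_0,\dots,z_v)$, with unit vectors $e_0,\dots,e_v$. Let $\mathcal P_b$ be the space of real polynomials of degree at most $b$ in each $z_i$.

List the points $(z_1,\dots,z_v)$ of $\{0,\dots,n-1\}^v$ in base-$n$ order, with $z_1$ as the lowest digit. Let $\mathcal B_0$ consist of the first point and $\mathcal B_{v+1}$ of the last. For $1\le j\le v$, let $\mathcal B_j$ consist of the points with $z_1=\dots=z_{j-1}=n-1$ and $z_j\le n-2$. The successor of a point of $\mathcal B_j$ is obtained by adding

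$$w_j=e_j-(n-1)(e_1+\dots+e_{j-1}).$$

Each $\mathcal B_j$ is a product of $v$ sets. Let $Z_{ji}(z_i)$ be the monic polynomial with a simple root at each element of the $i$th set.

The unknown functions of $z$ are $p$, $a$ and $h_{ji}$, for $0\le j\le v+1$ and $1\le i\le v$. For each $f\in\{a,h_{ji}\}$ there are further unknowns $f^{[1]},\dots,f^{[v]}$. Put

$$\varphi_0=a-p,\qquad \varphi_j=a(z+w_j)-a(z)^2\quad(1\le j\le v),\qquad \varphi_{v+1}=a.$$

With $f$ ranging over $a$ and the $h_{ji}$, the system is

$$\varphi_j-\sum_{i=1}^vZ_{ji}h_{ji}=0\qquad(0\le j\le v+1), \tag{7}$$

$$f(z+e_0)=f(z),\qquad p(z+e_i)=p(z)\qquad(0\le i\le v), \tag{8}$$

$$f^{[i]}(z+e_i)-f^{[i]}(z)=(z_0+z_i)^nf(z)\qquad(1\le i\le v). \tag{9}$$

Eq. (7) encodes the squarings. Eq. (9) prevents a rational solution from evading them by means of poles.

**Lemma 2.**

*(a) If rational functions with denominators in $\mathcal P_n$ satisfy Eqs. (7)–(9), then $p=0$.*

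*(b) There are polynomials in $\mathcal P_{4n}$, with coefficients $O(\varepsilon)$ and with $p=\varepsilon$, that satisfy every equation except Eq. (7) for $j=v+1$. Its left side is the constant $\xi=\varepsilon^{2^{n^v-1}}$.*

*Proof.* (a) A rational function that is periodic in a variable does not depend on that variable. By Eq. (8), $p$ is constant and each $f\in\{a,h_{ji}\}$ is independent of $z_0$.

Fix $f$ and $i\ge1$. Let $\mathbb K$ be the algebraic closure of the field of rational functions in the variables other than $z_0$ and $z_i$. As an element of $\mathbb K(z_i)$, $f$ has at most $n$ poles.

Suppose that it has a pole. Let $b$ be the highest order of a pole, attained at $\zeta_1$. Let $\zeta_1,\dots,\zeta_t$ be the poles of order $b$ in $\zeta_1+\mathbb Z$, with nonzero leading coefficients $c_1,\dots,c_t\in\mathbb K$.

For $g\in\mathbb K(z_0)(z_i)$, take the coefficient of $(z_i-\zeta)^{-b}$ in the Laurent expansion of $g$ at $\zeta$, and sum it over $\zeta\in\zeta_1+\mathbb Z$. This finite sum is linear in $g$ and is unchanged by the shift $z_i\mapsto z_i+1$. Applied to Eq. (9), it gives

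$$\sum_{l=1}^tc_l(z_0+\zeta_l)^n=0.$$

Thus $\sum_lc_l\zeta_l^j=0$ for $0\le j\le n$. Since $t\le n$, this contradicts the invertibility of Vandermonde matrices.

The reduced denominator of $f$ therefore involves no variable, and $f$ is a polynomial. We may now evaluate Eq. (7) on $\mathcal B_j$. It shows that $a$ equals $p$ at the first point, is squared at each step, and vanishes at the last point. Hence $p=0$.

(b) Let $a$ interpolate the values $\varepsilon,\varepsilon^2,\varepsilon^4,\dots,\xi$, with degree below $n$ in each of $z_1,\dots,z_v$. Then $\varphi_j$ vanishes on $\mathcal B_j$ for $j\le v$, and $\varphi_{v+1}-\xi$ vanishes on $\mathcal B_{v+1}$.

Divide each of these polynomials successively by $Z_{j1},\dots,Z_{jv}$. The quotients $h_{ji}$ lie in $\mathcal P_{2n}$. The remainder is zero by uniqueness of interpolation on $\mathcal B_j$. Polynomial summation in $z_i$ then solves Eq. (9) in $\mathcal P_{3n+1}$. Division and summation are linear operations, so all the coefficients are $O(\varepsilon)$. ∎

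#### 4.1.2. Discretisation and rank test

Put $K=2v+19$ and $\Omega=\{1,\dots,Kn\}^{v+1}$. Replace each unknown function by a real *array* on $\Omega$. At each $z\in\Omega$, introduce three more numbers subject to

$$(1+\alpha_z)\gamma_z=\beta_z+\beta_z^2. \tag{10}$$

The *local equations* are the following linear equations:

- $\alpha_z=0$ and $\beta_z-a(z)=0$, for each $z\in\Omega$;
- Eqs. (7)–(9) at each $z$ for which all the points involved lie in $\Omega$, with $a(z)^2$ replaced by $\gamma_z-\beta_z$.

By Eq. (10), the first two imply $\gamma_z-\beta_z=a(z)^2$. The number of terms in a local equation is bounded in terms of $v$. So is the number of local equations that contain a given unknown.

Let the rows of $A$ be the monomials of $\mathcal P_n$ evaluated on $\Omega$. Let the rows of $A_\perp$ be integer vectors forming a basis of the orthogonal complement of $\mathcal P_{5n}$ in $\mathbb R^\Omega$. For an array $f$, define

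$$T(f)=A_\perp\operatorname{diag}(f)A^T. \tag{11}$$

The kernel of $T(f)$ consists of the $Q\in\mathcal P_n$ for which $Qf$ agrees on $\Omega$ with a member of $\mathcal P_{5n}$. In particular, $T(f)=0$ when $f\in\mathcal P_{4n}$.

We use an elementary fact, which follows by induction on the number of variables:

> (∗) A nonzero member of $\mathcal P_b$ is nonzero at no fewer than $(t-b)^{v+1}$ points of a box whose sides each have at least $t>b$ points.

**Lemma 3.** *Assume Eq. (10). Suppose that fewer than $n^{v+1}$ local equations fail, and that $\operatorname{rank}T(f)\le n^{v+1}$ for every array $f$. Then*

$$|\operatorname{supp}p|\le K^{v+1}\operatorname{rank}T(p).$$

*Proof.* Since $\dim\mathcal P_n>n^{v+1}$, each array satisfies $Q_ff=P_f$ on $\Omega$, with $0\ne Q_f\in\mathcal P_n$ and $P_f\in\mathcal P_{5n}$.

Substitute the fractions $P_f/Q_f$ into one of Eqs. (7)–(9). At most $v+3$ shifted denominators occur, counting that of $a(z)^2$ twice. Their product $\Pi$ is a nonzero member of $\mathcal P_{(v+3)n}$. Multiplying the difference of the two sides by $\Pi$ gives a polynomial $\Phi\in\mathcal P_{(v+14)n}$.

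The equation is imposed on a box whose sides have at least $(K-1)n$ points. The polynomial $\Phi\Pi\in\mathcal P_{(K-2)n}$ vanishes at each point of this box where the local equations hold. It is therefore nonzero at fewer than $n^{v+1}$ of its points, and (∗) gives $\Phi=0$.

Thus the fractions solve the system. By Lemma 2(a), $P_p=0$, so $Q_pp=0$ on $\Omega$.

Now let $Q\in\ker T(p)$, say $Qp=P$ on $\Omega$ with $P\in\mathcal P_{5n}$. Then $Q_pP\in\mathcal P_{6n}$ vanishes on $\Omega$, so $P=0$. Hence $\ker T(p)$ consists exactly of the members of $\mathcal P_n$ that vanish on $\operatorname{supp}p$.

Cut $\Omega$ into $K^{v+1}$ boxes of side $n$. One of them contains at least $|\operatorname{supp}p|/K^{v+1}$ points of the support. Members of $\mathcal P_n$ take arbitrary values on such a box, so $\operatorname{rank}T(p)$ is at least this number. ∎

### 4.2. Principle of the proposed process

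Let $\Delta$, depending only on $v$, bound the number of other local equations that share an array value or a triple $(\alpha_z,\beta_z,\gamma_z)$ with a given one. Set

$$L=K^{v+1}+2,\qquad k=\left\lfloor\frac{n^{v+1}}{\Delta+L^2}\right\rfloor.$$

For $1\le u\le k$ and $0\le i<j\le L$, introduce an unknown $t_{uij}$. There are at most $kL^2\le|\Omega|$ of these. Assign distinct points $z_{uij}\in\Omega$ to them, and add the *copy equations*

$$t_{uij}-p(z_{uij})=0. \tag{12}$$

We now describe the noise-free part of the process.

**Cells.** A *scalar cell* has one source and one recorded variable equal to that source. A *square cell* has two sources and two recorded variables, with mixing matrix

$$\begin{bmatrix}0&1\\-1&1\end{bmatrix}.$$

These recorded variables are the *core variables*. A *state* of a cell is a symmetric matrix of its size, and $X$ denotes the block diagonal matrix of all states.

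The *main cells* are one scalar cell for each array value $f(z)$ and each $t_{uij}$, and one square cell for each $z\in\Omega$. Their states are named $f(z)$, $t_{uij}$ and $\begin{bmatrix}\alpha_z&\beta_z\\\beta_z&\gamma_z\end{bmatrix}$.

**Nodes.** A node is a linear combination of cell sources, identified with its row vector of loadings. There are three kinds.

1. Each local or copy equation, written as a linear form equal to zero, has two nodes $\nu,\nu'$ such that $\nu X\nu'^T$ is that form. A scalar state with coefficient $\lambda$ receives the loadings $\lambda$ and $1$. The terms $\alpha_z$, $\beta_z$ and $\beta_z-\gamma_z$ receive the respective pairs of loadings $((1,0),(1,0))$, $((1,0),(0,1))$ and $((0,1),(1,-1))$.
2. Each array value has a first and a second *port*. Both are nodes with loading $1$ on its cell.
3. Each index $u$ has nodes $\nu_{u0},\dots,\nu_{uL}$. The cell of $t_{uij}$ enters $\nu_{ui}$ and $\nu_{uj}$. Its loadings are $1$ and $1$ if $i=0$, and $\varepsilon$ and $\varepsilon^2$ otherwise.

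Two nodes are *partners* if they belong to the same equation, array value or index $u$.

**Compensating cells.** For each pair of nodes that share a main cell and are not partners, add a scalar cell with loading $1$ in both. For each port, add a scalar cell with loading $1$ in that port only. These cells do not change $\nu X\nu'^T$ for partners, and they create no new pair of nodes sharing a cell.

**Link variables.** The remaining recorded variables are:

- every node of a local or copy equation;
- for each array, the *test variables* obtained by applying $A$ to its vector of first ports and $A_\perp$ to its vector of second ports;
- with $k$ new sources $s_1,\dots,s_k$, the variables

$$y_{u0}=s_u+\varepsilon\nu_{u0},\qquad y_{ui}=\varepsilon^2s_u+\nu_{ui}\quad(1\le i\le L). \tag{13}$$

With the core variables listed first, the mixing matrix is

$$E=\begin{bmatrix}F&0\\R&\Gamma\end{bmatrix}. \tag{14}$$

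Here $F$ is block diagonal and invertible. Let $r$ be its order, and put $q=r+k$.

The numbers of cells, nodes and test variables are $O(n^{v+1})$, with constants depending only on $v$. Hence $m\le n^{v+1}/c$ and $k\ge cm$ for a suitable $c>0$ and all large $n$.

The variables $y_{u0}$ are quasi-independent. At $\varepsilon=0$, their rows and the core rows form $\operatorname{diag}(F,I_k)$. Its least squared singular value is $(3-\sqrt5)/2>1/3$. Part 1 of Theorem 2 follows by continuity.

For $\varepsilon>0$, the columns of $R$ that belong to any one cell are linearly independent. For a square cell, this follows from the nodes of $\beta_z-a(z)=0$. A scalar cell enters either a recorded node or a port. In the latter case, it suffices that $A$ and $A_\perp$ have no zero column. This holds because $A$ has a row of ones and because, by (∗), the indicator of a point does not belong to $\mathcal P_{5n}$.

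### 4.3. Dimension of the proposed process

The next lemma turns the unknown noise variances into states. Its use of the Schur complement follows [8].

**Lemma 4.** *Let $E$ have the form (14), where the blocks of $F$ are scalar or square cells. Assume that the columns of $R$ belonging to each cell are linearly independent.*

*(a) Let $S'\succeq0$ agree with $EE^T$ off the diagonal. Then there are states $X$ satisfying Eq. (10), and a matrix $W\succeq0$ indexed by the link variables, such that*

$$\operatorname{rank}S'=r+\operatorname{rank}W,\qquad W=\Gamma\Gamma^T-RXR^T\ \text{ off the diagonal}. \tag{15}$$

*Each diagonal entry of $W$ is at most the corresponding entry of $S'$.*

*(b) Conversely, let $X$ satisfy Eq. (10), with $H=I+X\succ0$, and put*

$$E'=\begin{bmatrix}FH^{-1/2}\\RH^{1/2}\end{bmatrix}.$$

*Off the diagonal, $E'E'^T-EE^T$ equals $RXR^T-\Gamma\Gamma^T$ in the link block and vanishes elsewhere.*

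*Proof.* (a) Write

$$S'=\begin{bmatrix}G&FR^T\\RF^T&Y\end{bmatrix}.$$

The matrix $G$ is block diagonal. Let $G_b$, $F_b$ and $R_b$ be the parts belonging to one cell. If $G_bw=0$, then $S'\succeq0$ forces $R_bF_b^Tw=0$, so $w=0$. Thus $G\succ0$.

Put $H=F^TG^{-1}F$ and $X=H-I$. The Schur complement $W=Y-RHR^T$ is positive semidefinite and satisfies Eq. (15) and the diagonal bound.

For a square cell, the off-diagonal entry of $G_b=F_bH_b^{-1}F_b^T$ is

$$\frac{1+\alpha+\beta}{(1+\alpha)(1+\gamma)-\beta^2}.$$

It must equal the off-diagonal entry of $F_bF_b^T$, which is one. This condition is Eq. (10).

(b) The same computation treats the core block. The other blocks follow by multiplication. ∎

We now prove part 2 of Theorem 2. Take a decomposition of $\Sigma$ with at most $q$ sources. By Lemma 4, $W$ is the Gram matrix of vectors in $\mathbb R^k$, one for each link variable. Write $\bar y_{ui}$ for the vector of $y_{ui}$. Eq. (15) has four consequences.

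- Link variables that share no source have orthogonal vectors.
- If a local or copy equation fails, the vectors of its two nodes are nonzero.
- Each $-T(f)$ is a submatrix of $W$.
- For $1\le i<j\le L$ in the second formula, and $1\le j\le L$ in the first,

$$\langle\bar y_{u0},\bar y_{uj}\rangle=\varepsilon(\varepsilon-t_{u0j}),\qquad \langle\bar y_{ui},\bar y_{uj}\rangle=\varepsilon^3(\varepsilon-t_{uij}). \tag{16}$$

#### 4.3.1. The array $p$ is sparse

Among the failing local equations, a greedy choice keeps at least a fraction $1/(\Delta+1)$ with no cell in common. Their first nodes have nonzero orthogonal vectors. Hence at most $(\Delta+1)k<n^{v+1}$ local equations fail. Also, $\operatorname{rank}T(f)\le k$ for every array. Lemma 3 therefore applies.

#### 4.3.2. No source can be removed

Let $\mathcal U$ be the set of indices $u$ with $\bar y_{u0}=0$. The other $k-|\mathcal U|$ vectors $\bar y_{u0}$ are nonzero and mutually orthogonal. Their orthogonal complement has dimension $|\mathcal U|$. It contains the vectors of all the test variables, and those of the copy equations with $u\in\mathcal U$.

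It follows that $\operatorname{rank}T(p)\le|\mathcal U|$. By Lemma 3,

$$|\operatorname{supp}p|\le K^{v+1}|\mathcal U|. \tag{17}$$

Distinct copy equations share no cell, so at most $|\mathcal U|$ of those with $u\in\mathcal U$ fail.

For $u\in\mathcal U$ and $1\le j\le L$, Eq. (16) gives $t_{u0j}=\varepsilon$. Either the corresponding copy equation fails, or $z_{u0j}\in\operatorname{supp}p$. Therefore

$$L|\mathcal U|\le(1+K^{v+1})|\mathcal U|.$$

By the choice of $L$, the set $\mathcal U$ is empty. Thus $\operatorname{rank}W=k$, and $q(\Sigma)=q$.

#### 4.3.3. The sources are strong in every minimal model

The vectors $\bar y_{u0}$ now form an orthogonal basis, and Eq. (17) gives $p=0$.

For $i\ge1$, the vectors of the copy equation of $t_{uij}$ are orthogonal to this basis, so they vanish. Hence that equation holds, $t_{uij}=0$ and $\langle\bar y_{ui},\bar y_{uj}\rangle=\varepsilon^4$. Each $\bar y_{ui}$ is orthogonal to the $\bar y_{u'0}$ with $u'\ne u$, so it is a nonzero multiple of $\bar y_{u0}$.

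The vectors of the copy equation of $t_{u0j}$ are orthogonal to $\bar y_{ui}$ for $i\notin\{0,j\}$, and to every $\bar y_{u'0}$ with $u'\ne u$. They also vanish, so $t_{u0j}=0$. Finally,

$$\|\bar y_{u0}\|^2=\frac{\langle\bar y_{u0},\bar y_{u1}\rangle\langle\bar y_{u0},\bar y_{u2}\rangle}{\langle\bar y_{u1},\bar y_{u2}\rangle}=\frac{\varepsilon^2\cdot\varepsilon^2}{\varepsilon^4}=1.$$

By the diagonal bound of Lemma 4, the signal variance of $y_{u0}$ is at least one. This proves part 2.

### 4.4. A nearby process without the hidden sources

Give the arrays the values of Lemma 2(b). Set $t_{uij}=\varepsilon$ and

$$(\alpha_z,\beta_z,\gamma_z)=\big(0,\ a(z),\ a(z)+a(z)^2\big).$$

Choose the state of each compensating cell of a pair so that $\nu X\nu'^T=0$ for that pair. Then choose the state of each compensating cell of a port so that $\nu X\nu^T=0$ for that port. All the states are $O(\varepsilon)$, so $H=I+X\succ0$ for small $\varepsilon$.

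The off-diagonal entries of $RXR^T$ are as follows.

- Those involving a test variable vanish. The only node that can have a nonzero form with a port is its partner, and $T(f)=0$ for every array.
- Those between the variables $y_{ui}$ agree with $\Gamma\Gamma^T$, because $t_{uij}=\varepsilon$.
- Those between the two nodes of an instance of Eq. (7) with $j=v+1$ equal $\xi$.
- All the others vanish.

Let $\Xi$ be the symmetric matrix that contains only these entries $\xi$. They lie on disjoint pairs of variables, so $\|\Xi\|=\xi$. By Lemma 4(b),

$$\Sigma'=\Sigma+\Xi=E'E'^T+D',$$

where $D'$ is diagonal and $E'$ has $r=q-k$ columns.

As $\varepsilon\to0$, the entries of $D'$ tend to $1+\sigma^2$ at the variables $y_{u0}$, and to $\sigma^2$ elsewhere. They are therefore positive for small $\varepsilon$. The core rows of $\Sigma'$ are those of $\Sigma$, so the argument for $G\succ0$ in Lemma 4 gives $q(\Sigma')\ge r$. Since $\xi^2=\varepsilon^{2^{n^v}}$, this proves part 3 and completes Theorem 2. ∎

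### 4.5. Limitation of the criteria

We now prove Corollary 1. Since $\|\Xi\|_F^2\le m\xi^2$, Lemma 1 applied to the event $\hat q>q-k/2$ gives Eq. (6). Since $(1-c)q>q-k$, the same lemma applied to the event $\hat q>q-k$ gives $\kappa_{1-c}\ge2^{n^v}$.

Multiply the variables of the second process by $\sigma D'^{-1/2}$. Its noise becomes white with variance $\sigma^2$, and its sample correlation matrix does not change. Eq. (6) therefore holds on two white-noise processes for IUV, for VRE on scaled data, and for every other criterion that uses only this matrix.

The core rows of the rescaled mixing matrix tend to $F$. In both white-noise processes, every covariance eigenvalue thus either equals $\sigma^2$ or is at least $\sigma^2+1/3\ge4\sigma^2/3$. Count the eigenvalues of $\hat\Sigma$ that exceed $7/6$ times the smallest one. Under Eq. (4) with $\eta\le1/20$, this count is exact, because

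$$\frac{21}{19}<\frac76<\frac43\cdot\frac{19}{21}.$$

It needs $O(m)$ samples, with an absolute constant. ∎

## 5. Illustrative examples

Both examples are analytical.

### 5.1. Example 1: one hidden source in a small process

Consider $n$ stages. Stage $j$ has a square cell with sources $s_j,s_j'$ and a scalar cell with source $s_j''$. There are nodes $\nu_j,\nu_j'$ for $0\le j\le n$. Stage $j$ contributes:

- $s_j+s_j''$ to both $\nu_{j-1}$ and $\nu_{j-1}'$;
- $s_j'-s_j+s_j''$ to $\nu_j$;
- $s_j'+s_j+s_j''$ to $\nu_j'$.

The link variables are the nodes with $j\ge1$, together with $s_0+\varepsilon\nu_0$ and $\varepsilon^2s_0+\nu_0'$. There are $m=5n+2$ variables and $3n+1$ sources.

By Lemma 4, a model with fewer sources requires $W=0$. Let $\omega_j$ be the state of the scalar cell of stage $j$. The entries between consecutive pairs of nodes give $\beta_j\pm\alpha_j+\omega_j=0$. Hence $\alpha_j=0$, $\omega_j=-\beta_j$ and $\gamma_j=\beta_j+\beta_j^2$. The entries within the pairs then give

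$$\beta_1=-\varepsilon,\qquad\beta_{j+1}=\beta_j^2,\qquad\beta_n^2=0.$$

These equations are incompatible, so the dimension is $3n+1$.

Dropping the last equation gives a model with $3n$ sources that changes only one covariance, by $\varepsilon^{2^n}$. Direct substitution shows that no signal variance increases by more than $3\varepsilon$ when $\varepsilon\le1/2$. Its noise variances are therefore positive if $3\varepsilon<\sigma^2$.

Take $\sigma^2=0.25$ and $\varepsilon=0.03$, two values that appear in the first example of [1]. Lemma 1 gives $N\ge\sigma^4\varepsilon^{-2^{n+1}}/2$:

| Variables | Sources | Samples needed to separate the two models |
|---|---|---|
| 7 | 4 | more than $3.8\times10^{4}$ |
| 12 | 7 | more than $4.7\times10^{10}$ |
| 17 | 10 | more than $7.2\times10^{22}$ |

Placing $k$ such chains side by side gives a lower bound of only $2^{O(m/k)}$ on the exponent. This stays bounded when $k$ is proportional to $m$. Theorem 2 removes that loss.

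### 5.2. Example 2: a linear exponent is necessary

Fix $\theta\in(0,1]$ and $r\ge1$. Let $M$ be the matrix of the quadratic form

$$\sum_{i=1}^r(b_i-\varepsilon b_{i-1})^2-\varepsilon^2b_r^2$$

in $b_0,\dots,b_r$. It has $r$ eigenvalues that tend to one, and its determinant is $-\varepsilon^{2r+2}$. Its remaining eigenvalue is thus negative and of order $\varepsilon^{2r+2}$.

Let $U$ be the all-ones matrix of order $\ell=\lfloor r/\theta\rfloor+2$, and put $\Sigma=M\otimes U+I$. This family has degree two, and its variables form groups $0,\dots,r$. Removing the negative eigenvalue of $M$ gives a member of $\mathcal F_r$ at distance $O(\varepsilon^{2r+2})$.

In any decomposition of $\Sigma$, the signal part is $M\otimes U$ plus a diagonal matrix. If that diagonal had a nonpositive entry in every group, the signal part would have a principal submatrix $\preceq M$, which is impossible. The diagonal is therefore positive on a whole group, and $q\ge\ell-1>r/\theta$.

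Conversely, adding $I/2$ on group $0$ makes $M\otimes U$ positive semidefinite for small $\varepsilon$, with rank at most $r+\ell$. Hence $q\le2(r+1)/\theta$. Lemma 1 gives

$$\kappa_\theta\ge4(r+1)\ge2\theta q.$$

For bounded degree, the first bound of Theorem 1 is thus optimal up to a constant factor.

## 6. Conclusions

For Gaussian data and covariance families of bounded degree, the cost of counting quasi-independent sources has two very different regimes. One third of the sources can always be found with a sample exponent of order $q$, and this order cannot be lowered. Finding a fraction $1-c$ can need an exponent $2^{m^{1-\delta}}$, while $2^{O(m\log m)}$ always suffices for exact selection. No criterion based on the correlation matrix avoids this lower bound, even with white noise and strong sources.

These are worst-case results, and they do not contradict the simulations of [1]. In Theorem 2, the constant $c$ is very small, some loadings are large, and the admissible range of $\varepsilon$ depends on the process. The fraction at which the worst-case exponent stops being polynomial is at least $1/3$ and strictly below one. We have not determined it.

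## Appendix A. Proof of the lower bounds on the margins

We repeatedly use the following fact. For small $\varepsilon>0$, a nonzero polynomial of degree at most $b$ has absolute value at least a constant times $\varepsilon^b$.

### A.1. Case of $3r<q$

The argument is a quantitative use of Albert's off-diagonal minors [5]. Suppose that $1/\mu_r$ is not $O(\varepsilon^{-d(6r+1)})$. Along a sequence $\varepsilon\to0$, we can then write

$$\Sigma=S'+D'+\Xi,\qquad \|\Xi\|=o\big(\varepsilon^{d(6r+1)}\big),$$

where $S'\succeq0$ has rank at most $r$ and $D'\succeq0$ is diagonal. Both matrices are bounded. Put $\omega=\varepsilon^{d(4r+1)}$.

Choose disjoint index sets $I,J$ of the largest common size $\rho$ for which $\det\Sigma_{IJ}$ is not identically zero. The case $\rho=0$ is allowed. Any minor of order $r+1$ with disjoint row and column sets is $O(\|\Xi\|)$ and has degree at most $d(r+1)$. It therefore vanishes identically, and $\rho\le r$.

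Let $V$ be the complement of $I\cup J$, and put

$$\Psi=\Sigma_{VJ}\Sigma_{IJ}^{-1}\Sigma_{IV}. \tag{A.1}$$

By the maximality of $\rho$, the matrices $\Psi$ and $\Sigma_{VV}$ agree off the diagonal.

Since $\|\Sigma_{IJ}^{-1}\|=O(\varepsilon^{-d\rho})$, the matrix $S'_{IJ}$ is invertible. The two inverses differ by $O(\varepsilon^{-2d\rho}\|\Xi\|)=o(\omega)$. Hence

$$S'_{VV}-S'_{VJ}(S'_{IJ})^{-1}S'_{IV}=\operatorname{diag}(S'_{ll}-\Psi_{ll})+o(\omega).$$

The left side has rank at most $r-\rho$. By the perturbation inequality for singular values, all but $r-\rho$ of the differences $S'_{ll}-\Psi_{ll}$ are $o(\omega)$. Along a subsequence, this holds on a fixed set $V'\subseteq V$. At most $2\rho+(r-\rho)\le2r$ indices lie outside $V'$.

Let $S''$ be $\Sigma$ with $\Sigma_{ll}$ replaced by $\Psi_{ll}$ for $l\in V'$. Let $D''$ be $D'$ with its entries on $V'$ set to zero. Then

$$S''=S'+D''+o(\omega), \tag{A.2}$$

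where $S'+D''$ is bounded, positive semidefinite and of rank at most $3r$.

Let $P$ be the coordinate projection onto $V'$. The matrix $S''$ is the Schur complement of the upper left block in

$$\begin{bmatrix}-\Sigma_{IJ}&\Sigma_{I,\cdot}P\\P\Sigma_{\cdot,J}&\Sigma-P\Sigma P\end{bmatrix}.$$

Consider a minor of $S''$ of order $j\le3r+1$. It is a polynomial of degree at most $d(j+\rho)\le d(4r+1)$, divided by the bounded quantity $\det\Sigma_{IJ}$. It either vanishes identically or has absolute value at least a constant times $\omega$.

By Eq. (A.2), the minors of order $3r+1$ therefore vanish, and the principal minors of lower order are eventually nonnegative. Thus $S''\succeq0$ and $\operatorname{rank}S''\le3r$.

For $l\in V'$, we have $\Sigma_{ll}-\Psi_{ll}=D'_{ll}+o(\omega)$. This is also a ratio of the same kind, with numerator of degree at most $d(\rho+1)$, so it is eventually nonnegative. Hence $\Sigma\in\mathcal F_{3r}$, which contradicts $3r<q$. ∎

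### A.2. Case of $r=q-1$

Let $\pi_j$ denote the sum of the principal minors of order $j$. A symmetric matrix is positive semidefinite exactly when all its $\pi_j$ are nonnegative. Define

$$\psi(\varepsilon)=\min\big\{t+\pi_q(\Sigma-D+tI):\ t\ge0,\ D\succeq0\text{ diagonal},\ \Sigma-D+tI\succeq0\big\}.$$

The sublevel sets are compact, so the minimum is attained. It is bounded as $\varepsilon\to0$, and it is positive because $q(\Sigma)=q$.

Suppose that $\Sigma=S'+D'+\Xi$, where $S'+D'$ is a decomposition with fewer than $q$ sources and $\|\Xi\|\le2\mu_{q-1}$. The choice $D=D'$, $t=\|\Xi\|$ is feasible, and the $q$th largest eigenvalue of $\Sigma-D+tI$ is at most $2t$. Hence $\psi=O(\mu_{q-1})$.

The set $\{(\varepsilon,y):y\ge\psi(\varepsilon)\}$ is obtained by eliminating $m+1$ variables from polynomial inequalities of degree at most $2dm$. Eliminating a block of $l$ existentially quantified real variables from conditions of degree at most $b\ge2$ yields sign conditions on finitely many polynomials of degree $b^{O(l)}$ [16, Theorem 14.16].

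Each boundary point $(\varepsilon,\psi(\varepsilon))$ is therefore a zero of one of finitely many nonzero polynomials $Q(\varepsilon,y)$ of degree at most $B=(2dm)^{O(m)}$. Since $\psi>0$, we may divide out powers of $y$ and assume that $Q(\varepsilon,0)$ is not identically zero. For some constants $c_1,c_2>0$,

$$c_1\varepsilon^B\le|Q(\varepsilon,0)|=|Q(\varepsilon,0)-Q(\varepsilon,\psi)|\le c_2\psi.$$

Thus $1/\mu_{q-1}=O(\varepsilon^{-B})$. ∎
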